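# On Lagrange multipliers for matrix-valued optimization and a characterization of Lorentz cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when Slater's condition alone yields Karush-Kuhn-Tucker multipliers, in the form of positive linear transformations, at the ideal minimizers of matrix-valued objectives. Assume that the matrices have order n ≥ 6 and that the total dimension of the constraint spaces is at least a certain absolute constant, which we do not compute. Then multipliers exist for all problems if and only if there is a single constraint cone and it is a Lorentz cone. No regularity of the cones is assumed. Dimension 16 suffices when the boundary of the product of the constraint cones has a $C^2$ piece, e.g. for semialgebraic cones. We also prove that, for n ≥ 6, Lorentz cones are the only cones of infinite dimensional Archimedean order unit spaces for which all positive n × n matrix-valued maps extend from unital subspaces. Examples show that the characterization fails in dimension 4, and for 2 × 2 objectives in every higher dimension.

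**Key words:** Cone constraints, ideal minimization, Löwner order, Slater's condition, extension of positive maps, ellipsoids.

## 1. Introduction

This paper deals with the existence of multipliers in vector optimization. We call a cone *proper* if it is closed, convex and pointed, and has nonempty interior. Let $U,V_0,\dots,V_p$ be nonnull finite dimensional real vector spaces, with each $V_i$ ordered by a proper cone $K_i$. Given $f:U\to V_0$ and $g_i:U\to V_i$, problem (P) is

$$\min f(x)\qquad\text{s.t.}\quad g_i(x)\preceq 0\quad(1\le i\le p).$$

A feasible point $\bar x$ is an *ideal minimizer* if $f(\bar x)\preceq f(x)$ for all feasible $x$. *Multipliers* at $\bar x$ are linear transformations $Z^i:V_i\to V_0$ such that

$$df(\bar x)+\sum_{i=1}^pZ^idg_i(\bar x)=0,\qquad Z^i(K_i)\subset K_0,\qquad Z^ig_i(\bar x)=0. \tag{1}$$

Graña Drummond, Iusem and Svaiter [9] proved that, for convex constraints, Slater's condition yields a weaker form of (1) at weak Pareto minimizers, whatever the cones. For ideal minimizers of matrix-valued objectives, Graña Drummond and Iusem [8] obtained (1) under a second constraint qualification, of linear independence type. An example discussed in section 6 of [9] shows that it cannot simply be dropped. We ask for which constraint cones it can.

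Let $K_0$ be the cone of positive semidefinite matrices of order $n\ge6$, and let $C=K_1\times\dots\times K_p$. We prove that there is an absolute constant $N$ such that, when $\dim C\ge N$, Slater's condition always yields (1) if and only if $p=1$ and $K_1$ is a Lorentz cone. For every other such $C$, (1) fails for a linear problem in at most 13 variables. If the boundary of $C$ is of class $C^2$ near some point, $N$ can be replaced by 16 (Theorem 2).

The question is equivalent to an extension problem for positive maps, on which the following is known. If $K_0$ is a lattice cone, then extensions and multipliers exist for all $C$ (see [18]). If one requires them for *all* $K_0$, then the sections of $C$ must be ranges of positive projections. This leads to the characterization of ellipsoids due to Blaschke and Kakutani (see [11], [13]). The Löwner order is covered by neither case. For it, extension criteria appear in [15] and [5], and counterexamples in matrix algebras in [2]; see also [4] for polyhedral cones. Dosi and Jia [5] have recently shown that matrix-valued positive maps extend from closed subsystems of Hilbert function systems, whose cones are Lorentz cones. Our Theorem 3 is a converse of that result, in dimension at least $N$ and in infinite dimension. We know of no earlier converse for general cones. It cannot be a formal consequence of the Blaschke-Kakutani theorem, which applies to cones of dimension 4, where our statement is false.

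The proof has two main steps. First we construct a flexible family of matrix-valued positive maps. Their extendibility forces certain points of each shadow boundary of a nearly round convex body to lie in one hyperplane. Then we use these hyperplanes to transport ellipsoids from one shadow to another, and conclude from the holonomy of this transport that the body is an ellipsoid. The idea of obtaining symmetries of a body from a moving family of subspaces comes from work on Banach's isometric subspace problem ([10], [12]). Dvoretzky's theorem removes the assumption of near roundness.

Section 2 contains the reduction to an extension problem and some preliminary facts. In section 3 we state the classical results which we use. Section 4 contains the geometric argument, and section 5 the main theorems. Examples are given in section 6, and open problems in section 7.

We write $S^n$ for the space of real symmetric $n\times n$ matrices, $S^n_+$ for the positive semidefinite cone and $\mathbb B$ for the Euclidean unit ball. A *Lorentz cone* is a cone linearly isomorphic to some $\mathcal L^m=\{(s,w)\in\mathbb R\times\mathbb R^{m-1}:\|w\|\le s\}$.

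## 2. Preliminary results

**Definition 1.** *The cones $K_1,\dots,K_p$ have the multiplier property for $K_0$ if (1) has a solution at every ideal minimizer of every problem (P) such that $f$ is differentiable, each $g_i$ is $K_i$-convex and differentiable, and some $\hat x$ satisfies Slater's condition $-g_i(\hat x)\in\operatorname{int}(K_i)$ $(1\le i\le p)$.*

Let $C\subset V$ and $K\subset W$ be proper cones. A subspace $E\subset V$ is *admissible* if it meets $\operatorname{int}(C)$, and then $C\cap E$ is a *section* of $C$. A linear map $T:E\to W$ is *positive* if $T(C\cap E)\subset K$. It is *strictly positive* if it maps the nonnull elements of $C\cap E$ into $\operatorname{int}(K)$. We say that $T$ *extends* if it has a positive linear extension to $V$.

**Definition 2.** *$C$ has property $(E_n)$ if every positive map from an admissible subspace to $S^n$, ordered by $S^n_+$, extends.*

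**Proposition 1.** *Let $C=K_1\times\dots\times K_p$ and $K=K_0$.*

*i) If all positive maps on admissible subspaces extend, then the multiplier property holds.*

*ii) If a positive map $T$ on an admissible subspace $E$ does not extend, then the multiplier property fails for a problem with $U=E$ and linear data.*

**Proof.** i) Let $g=(g_1,\dots,g_p)$, $b=g(\bar x)$ and $G=dg(\bar x)$. We claim that, for $y\in U$ and $\lambda\in\mathbb R$,

$$-(Gy+\lambda b)\in C\ \Longrightarrow\ df(\bar x)y\in K. \tag{2}$$

If $-(Gy+\lambda b)\in\operatorname{int}(C)$, then $g(\bar x+ty)=(1-t\lambda)b+t(Gy+\lambda b)+o(t)$ belongs to $-C$ for small $t>0$. Hence $f(\bar x+ty)-f(\bar x)\in K$, and so $df(\bar x)y\in K$. By convexity and Slater's condition, $-(G(\hat x-\bar x)+b)\in\operatorname{int}(C)$. Adding small multiples of $(\hat x-\bar x,1)$ to $(y,\lambda)$, we get (2) in general.

Since $K$ is pointed, (2) shows that $-(Gy+\lambda b)\mapsto df(\bar x)y$ is a well defined positive map on the admissible subspace $\operatorname{Im}(G)+\mathbb Rb$. Let $Z$ extend it, and let $Z^i$ be the restriction of $Z$ to $V_i$. Then $df(\bar x)+ZG=0$ and $\sum_iZ^ig_i(\bar x)=0$. All terms of the last sum lie in $-K$, so they vanish.

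ii) Take $f=T$ and $g(x)=-x$. Slater's condition holds and $0$ is an ideal minimizer. A solution of (1) would be an extension of $T$. □

**Proposition 2.** *i) A positive map on an admissible subspace $E$ extends, whatever $K$ is, if $\dim E\le2$ or if $C$ is a Lorentz cone.*

*ii) If all positive maps $E\to S^n$ extend, then so do all positive maps $E\to S^k$ with $k\le n$. Property $(E_n)$ passes to sections.*

*iii) It suffices to check $(E_n)$ for strictly positive maps. If proper cones $C_k$ with $(E_n)$ converge to a proper cone $C$, in the sense that $C_k\cap\mathbb B\to C\cap\mathbb B$ in the Hausdorff metric, then $C$ has $(E_n)$.*

**Proof.** i) If $\dim E\le2$, then $C\cap E$ is generated by a basis of $E$, and it suffices to extend the coordinate functionals by the Krein-Rutman theorem. If $C=\mathcal L^m$, we may assume after an automorphism that $(1,0)\in E$. Then the orthogonal projection onto $E$ maps $C$ into $C\cap E$.

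ii) Embed $S^k$ as a principal block of $S^n$, extend, and take that block again. The second statement is clear.

iii) Take $e\in E\cap\operatorname{int}(C)$. For large $k$ we have $e+r\mathbb B\subset C_k$ with a fixed $r>0$. Thus a map $Z$ which is positive for $C_k$ satisfies $-Ze\preceq Zv\preceq Ze$ for $v\in r\mathbb B$, and bounded sequences of maps on $E$ have bounded extensions. A strictly positive map for $C$ is positive for $C_k$ when $k$ is large, and a cluster point of its extensions is positive for $C$. Every positive map is a limit of strictly positive ones, and we take a cluster point again. □

The next result is needed only for the explicit bound 16.

**Proposition 3.** *If $C$ has a face, different from $C$, of dimension at least 4, then some section of $C$ of dimension 5 lacks $(E_3)$.*

**Proof.** Suppose otherwise. Let $F$ be a 4-dimensional section of the face through its relative interior, and take $e\in\operatorname{int}(C)$. The cones $\{(v,s)\in\operatorname{span}(F)\times\mathbb R: v+(s/k)e\in C\}$ are isomorphic to a 5-dimensional section of $C$, and they decrease to $F\times\mathbb R_+$. Hence $B\times\mathbb R_+$ has $(E_3)$ for every section $B$ of $F$.

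Let $n\le3$, let $T:\operatorname{span}(B)\to S^n$ be positive, and let $\phi$ be a linear functional which is positive somewhere on $B$. Take finitely many $v_j\in B$, $\xi_j\in\mathbb R^n$ such that $T(v_j)\xi_j=0$ and $Z=\sum\phi(v_j)\xi_j\xi_j^t\succeq0$. We claim that

$$\sum v_j\otimes\xi_j\xi_j^t=\sum v_l'\otimes\eta_l\eta_l^t\quad\text{with}\quad v_l'\in B,\quad\phi(v_l')\ge0,\quad T(v_l')\eta_l=0. \tag{3}$$

The graph $E$ of $\phi$ is admissible for $B\times\mathbb R_+$, and $\omega=\sum(v_j,0)\otimes\xi_j\xi_j^t+(0,1)\otimes Z$ belongs to $E\otimes S^n$. Every positive map on $E$ extends, so its pairing with $\omega$ is nonnegative. By the bipolar theorem, $\omega$ lies in the cone generated by the tensors $(v,\phi(v))\otimes\eta\eta^t$ with $v\in B$, $\phi(v)\ge0$. (This cone is closed, being generated by a compact subset of an open halfspace.) This gives the identity in (3), and pairing it with $T$ gives $T(v_l')\eta_l=0$.

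Assume first that $F$ is a Lorentz cone. Identify $B=F$ with the set of pairs $(s,Y)$ where $Y\in S^3$ has null diagonal and $\sqrt{2/3}\,\|Y\|_F\le s$. Let $T(s,Y)=sI+Y$. The smallest eigenvalue of a traceless $Y\in S^3$ is at least $-\sqrt{2/3}\,\|Y\|_F$, with equality only if its two largest eigenvalues coincide. So $T$ is positive, and on $B$ it is singular only along the four linearly independent vectors $v_j=(2,I-\xi_j\xi_j^t)$, where $\xi_j=(1,\pm1,\pm1)^t$. Take $\phi=1$ at $v_1,v_2,v_3$, and $\phi(v_4)$ negative and small. Then $Z\succeq0$, but the right hand side of (3) can involve only $v_1,v_2,v_3$, a contradiction.

If $F$ is not a Lorentz cone, then neither is some 3-dimensional section $B$, by Proposition 4(ii) below. Identify the cone over the smallest ellipse containing a base of $B$ with $S^2_+$, and let $T$ be the identity. In suitable coordinates, the singular rays of $B$ are spanned by $v(t)=(1,t)^t(1,t)$, with $t$ in a compact set $\Gamma\subset\mathbb R$. By Proposition 4(i), $\Gamma$ contains points $\alpha=\min\Gamma<\beta<\gamma=\max\Gamma$. Take $\alpha'\in(\alpha,\beta)$ and $\phi(v(t))=t-\alpha'$. Let $\mu$ have unit masses at $\beta$ and $\gamma$ and a small positive mass at $\alpha$. Applying (3) with these weights and the kernel vectors $(t,-1)^t$, we get a positive measure $\mu'$ on $[\alpha',\gamma]$ with the same moments as $\mu$ up to order 4. Integration of $(t-\alpha)(t-\beta)^2(\gamma-t)$ shows that $\mu'$ is supported on $\{\beta,\gamma\}$. Integration of $(t-\beta)(t-\gamma)$ then gives a contradiction. □

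## 3. Review of results on ellipsoids and rotation groups

A *convex body* is a compact convex set with nonempty interior. It is *$\varepsilon$-round* if it lies between $(1-\varepsilon)\mathbb B$ and $(1+\varepsilon)\mathbb B$. Projections of convex bodies are always orthogonal.

**Proposition 4.** *Let $X\subset\mathbb R^d$ be a convex body.*

*i) $X$ contains a unique ellipsoid of largest volume, its John ellipsoid. If $d=2$, the boundary of the ellipse of least area containing $X$ meets $X$ in at least three points.*

*ii) Let $2\le k\le d$. If all $k$-dimensional projections of $X$, or all its $k$-dimensional sections through a given interior point, are ellipsoids, then $X$ is an ellipsoid.*

*iii) Given $k$ and $\varepsilon>0$, there is $d(k,\varepsilon)$ such that, if $d\ge d(k,\varepsilon)$, some $k$-dimensional projection of $X$ is affinely equivalent to an $\varepsilon$-round body.*

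*iv) The unit vectors parallel to segments contained in $\partial X$ form a null subset of the sphere.*

For (i) see [11], and for (ii) see Chapters 3 and 7 of [7]. Item (iii) is Dvoretzky's theorem without central symmetry, due to Larman and Mani [14]. Item (iv) is due to Ewald, Larman and Rogers [6]. By uniqueness and compactness, the John ellipsoid depends continuously on $X$.

The following fact is also known, and the argument for finite groups goes back to Turing [17].

**Proposition 5.** *There is $\eta>0$ such that the only $\eta$-dense closed subgroup of $SO(12)$ is $SO(12)$.*

**Proof.** Otherwise there are proper closed subgroups $G_k$ converging to $SO(12)$ in the Hausdorff metric. Along a subsequence, their Lie algebras have constant dimension and converge to a proper subspace of $\mathfrak{so}(12)$ which is invariant under conjugation. Since $\mathfrak{so}(12)$ is simple, this subspace is null, so these $G_k$ are finite. By Jordan's theorem on finite linear groups, they have abelian subgroups of bounded index. In the limit along a further subsequence, $SO(12)$ is a finite union of cosets of a closed abelian subgroup. This is impossible for a connected nonabelian group. □

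## 4. An extension property which characterizes ellipsoids

For a convex body $X$, let $\mathcal A(X)$ be the space of affine functions, ordered by the cone of those which are nonnegative on $X$. The positive functionals on $\mathcal A(X)$ with value 1 at the constant 1 are the evaluations at points of $X$.

We say that $X$ has *property (L)* if every positive map into $S^6$, defined on a 13-dimensional subspace of $\mathcal A(X)$ which contains the constants, extends. This property is affinely invariant and passes to projections of $X$.

We start with a configuration of vectors. Index the coordinates of $\mathbb R^6$ by the cells of a $2\times3$ array, and call its rows and columns *lines*. Consider, up to sign, the unit vectors whose support is a line and whose nonnull entries have equal absolute values. There are four for each row and two for each column. Call them $\xi_1,\dots,\xi_{14}$. Let $a_i=\xi_i\xi_i^t$, let $A$ be the span of the $a_i$, and let $A^\perp$ be its orthogonal complement in $S^6$ for the trace inner product.

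**Lemma 1.** *i) $\dim A=13$ and $I\in A$. Up to a factor there is only one relation $\sum c_ia_i=0$, and all its coefficients are nonnull.*

*ii) If $\|\xi\|=1$ and $\xi\xi^t\in A$, then $\xi=\pm\xi_i$ for some $i$.*

*iii) $\{Y\xi_i:Y\in A^\perp\}=\xi_i^\perp$ for all $i$.*

*iv) $A^\perp$ is spanned by matrices each of which annihilates some $\xi_i$.*

**Proof.** i) The $a_i$ belonging to a line $\Lambda$ form a basis of the space of symmetric matrices supported on $\Lambda\times\Lambda$ with constant diagonal there. Their sum is $\frac43I_\Lambda$ for a row and $I_\Lambda$ for a column, where $I_\Lambda$ is the coordinate projection. Different lines use different off-diagonal entries. The only relation among the five matrices $I_\Lambda$ is that the rows and the columns both add up to $I$. So the only relation among the $a_i$ has $c_i=3$ for the rows and $c_i=-4$ for the columns.

It follows that $A^\perp$ is spanned by two kinds of matrices:

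- $e_\alpha e_\beta^t+e_\beta e_\alpha^t$, where the cells $\alpha,\beta$ lie on no common line;
- the diagonal matrices with entries $z$ on the first row of the array and $-z$ on the second, where $z=(1,-1,0)$ or $z=(0,1,-1)$.

ii) Orthogonality to the first kind shows that any two cells in the support of $\xi$ are on a common line. Hence the support lies in one line. Orthogonality to the second kind shows that the difference between the squares of the two entries of a column is the same for all columns. The result follows.

iii) The inclusion in $\xi_i^\perp$ is clear. Let $\Lambda$ be the support of $\xi_i$. For each $\beta\notin\Lambda$ there is $\alpha\in\Lambda$ on no common line with $\beta$, and the corresponding matrix maps $\xi_i$ to a nonnull multiple of $e_\beta$. The diagonal matrices of $A^\perp$ restrict to all traceless diagonal matrices on $\Lambda$. They give all vectors of $\xi_i^\perp$ supported in $\Lambda$.

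iv) Each generator involves only two columns of the array, so it annihilates the vectors $\xi_i$ of the third. □

We identify the traceless part of $A$, with the inner product $\frac65\operatorname{tr}(yy')$, with $\mathbb R^{12}$. For unit vectors $\xi$ write

$$\xi\xi^t=\tfrac16I+\pi(\xi)+\rho(\xi),\qquad\pi(\xi)\in\mathbb R^{12},\quad\rho(\xi)\in A^\perp.$$

By orthogonality,

$$1-\|\pi(\xi)\|^2=\tfrac65\operatorname{tr}\big(\rho(\xi)^2\big). \tag{4}$$

By Lemma 1(ii), this function vanishes only at the points $\pm\xi_i$. Its Hessian on the unit sphere is positive definite at these points. Indeed, $\operatorname{tr}[Y\,d\rho(\xi_i)\eta]=2\eta^tY\xi_i$ for $Y\in A^\perp$ and $\eta\perp\xi_i$, so $d\rho(\xi_i)$ is injective by Lemma 1(iii).

The points $\bar y_i=\pi(\xi_i)=a_i-I/6$ are unit vectors whose only affine relation is given by the $c_i$. In particular, any 13 of them are affinely independent.

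Thus the image of $\pi$ lies in the unit ball and touches the sphere at 14 points. The next lemma says that these points, and the tangent hyperplanes at them, can be perturbed independently.

**Lemma 2.** *There is $\delta\in(0,1)$ with the following property. Take $y_i,\nu_i\in\mathbb R^{12}$ within distance $\delta$ of $\bar y_i$, with $\|\nu_i\|=1$ $(1\le i\le14)$. Let $B_i$ be the ball with center $y_i-(1-\delta)\nu_i$ and radius $1-\delta$, and let $D=(1-\delta)\mathbb B\cup B_1\cup\dots\cup B_{14}$. Then any 13 of the $y_i$ are affinely independent, and there exist $\lambda_i>0$ and a linear map $T$ from the affine functions on $\mathbb R^{12}$ to $S^6$ such that*

*i) $\xi_i^tT(\ell)\xi_i=\lambda_i\ell(y_i)$ for all $\ell$ and $i$;*

*ii) $T(\ell)\succeq0$ whenever $\ell\ge0$ on $D$.*

**Proof.** In this proof $o(1)$ refers to $\delta\to0$, uniformly in the $y_i$ and $\nu_i$. For small $\delta$ any 13 of the $y_i$ are affinely independent, and there are $\lambda_i=1+o(1)$ with $\sum c_i\lambda_i(1,y_i)=0$. So there is a unique linear map $T_1$ with values in $A$ which satisfies (i). We have $T_1=T_0+o(1)$, where

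$$T_0(s+\langle b,\cdot\rangle)=sI+\tfrac65b.$$

Note that $\xi^tT_0(\ell)\xi=\ell(\pi(\xi))$ for unit vectors $\xi$.

Let $\tau_i(y)=\langle\nu_i,y_i-y\rangle$ and $\bar\tau_i(y)=1-\langle\bar y_i,y\rangle$. Since $T_0(\bar\tau_i)=\frac65(I-a_i)$ annihilates $\xi_i$, the vector $T_1(\tau_i)\xi_i$ is $o(1)$. It is orthogonal to $\xi_i$, because $\tau_i(y_i)=0$. We claim that there is a linear map $T_2=o(1)$, with values in $A^\perp$, such that

$$T_2(\tau_i)\xi_i=-T_1(\tau_i)\xi_i\qquad(1\le i\le14). \tag{5}$$

It suffices to show that $T_2\mapsto(T_2(\bar\tau_i)\xi_i)_i$ maps onto $\prod_i\xi_i^\perp$, because small perturbations of a surjective linear map have uniformly bounded right inverses. The matrices $Y_i=T_2(\bar\tau_i)\in A^\perp$ can be prescribed arbitrarily, subject only to $\sum c_iY_i=0$. By Lemma 1(iii), we can choose $Y_i$ with any given values of $Y_i\xi_i\in\xi_i^\perp$. By Lemma 1(iv), and since no $c_i$ vanishes, we can then achieve $\sum c_iY_i=0$ by adding to each $Y_i$ a matrix of $A^\perp$ which annihilates $\xi_i$. The claim holds.

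The map $T=T_1+T_2$ satisfies (i), and $T(1)=I+o(1)$ is positive definite. Define $\gamma$, from the unit sphere of $\mathbb R^6$ to $\mathbb R^{12}$, by

$$\xi^tT(\ell)\xi=\big(\xi^tT(1)\xi\big)\,\ell(\gamma(\xi))\quad\text{for all }\ell.$$

In order to get (ii) we must show that $\gamma$ takes its values in $D$. The map $\gamma$ is even, $\gamma(\xi_i)=y_i$, and $\gamma=\pi+o(1)$ in the $C^2$ norm.

The ball $B_i$ is the set where $\beta_i(y)=\tau_i(y)-\|y-y_i\|^2/(2-2\delta)$ is nonnegative. By (5), $T(\tau_i)\xi_i=0$. Hence $\tau_i\circ\gamma$, and therefore also $\beta_i\circ\gamma$, vanishes at $\xi_i$ together with its differential. Moreover $\beta_i\circ\gamma=\frac12(1-\|\pi\|^2)+o(1)$ in the $C^2$ norm. By the remarks after (4), there is a coordinate ball around $\xi_i$, independent of $\delta$, on which $\beta_i\circ\gamma$ is convex for small $\delta$. On this ball $\beta_i\circ\gamma\ge0$, i.e. $\gamma$ takes values in $B_i$.

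Outside these balls and their opposites, $\|\pi\|$ is bounded by a constant smaller than 1. So $\|\gamma\|\le1-\delta$ there for small $\delta$. □

From now on $\delta$ is fixed. In the next two lemmas $X\subset\mathbb R^{13}$ is an $\varepsilon$-round body with property (L), and $o(1)$ refers to $\varepsilon\to0$, uniformly in all other data.

For a unit vector $u$, let $P_u$ be the projection onto $u^\perp$ and $X_u=P_uX$. We call $u$ *generic* if $\partial X$ contains no segment parallel to $u$. In that case each point of the relative boundary $\partial X_u$ has exactly one preimage in $X$. We call $v\in X$ *$u$-regular* if $P_uv$ belongs to $\partial X_u$ and to some ball of $u^\perp$ of radius $1-\delta$ contained in $X_u$.

**Lemma 3.** *If $\varepsilon$ is small enough, then for each generic $u$ there is a unique affine function $\ell_u$ on $u^\perp$ such that*

$$\phi_u(v)=\langle u,v\rangle-\ell_u(P_uv)$$

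*vanishes at all $u$-regular points. The coefficients of $\ell_u$ are $o(1)$, and $u\mapsto\phi_u$ is continuous on the set of generic vectors.*

**Proof.** Let $v$ be $u$-regular, and let $\nu\in u^\perp$ be the outer unit normal of the corresponding ball at $P_uv$. It is also an outer normal of $X_u$, so $\langle\nu,v\rangle\ge1-\varepsilon$. Since $\|v\|\le1+\varepsilon$,

$$v=\nu+o(1),\qquad\langle u,v\rangle=o(1). \tag{6}$$

On the other hand, given a unit vector $\theta\in u^\perp$, let $y$ be a point of $\partial X_u$ closest to $\delta\theta/2$. Its distance to $\delta\theta/2$ differs from $1-\delta/2$ by at most $\varepsilon$, and $\|y\|=1+o(1)$. Hence $y=\theta+o(1)$, and for $\varepsilon\le\delta/2$ it is the projection of a $u$-regular point.

Orient $u^\perp$, and let $J:\mathbb R^{12}\to u^\perp$ be an orientation preserving linear isometry. We say that a family $v_1,\dots,v_{14}$ of $u$-regular points is *adapted* to $J$ if $\|P_uv_i-J\bar y_i\|<\delta/2$ for all $i$. We have just seen that adapted families exist for every $J$.

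We claim that every adapted family is affinely dependent. Identify $u^\perp$ with $\mathbb R^{12}$ through $J$. By (6), Lemma 2 applies to the points $y_i=P_uv_i$ and their normals, and $D\subset X_u$. Thus $\ell\circ P_u\mapsto T(\ell)$ is a positive map on a 13-dimensional subspace of $\mathcal A(X)$ containing the constants. By (L) it has a positive extension $\widetilde T$.

The functional $\ell\mapsto\lambda_i^{-1}\xi_i^t\widetilde T(\ell)\xi_i$ on $\mathcal A(X)$ is positive and has value 1 at the constant 1. So it is the evaluation at a point of $X$. By Lemma 2(i) this point projects to $y_i$, and since $u$ is generic it is $v_i$. Therefore

$$\sum c_i\lambda_i\ell(v_i)=\operatorname{tr}\Big(\widetilde T(\ell)\sum c_ia_i\Big)=0\qquad\text{for all }\ell\in\mathcal A(X),$$

and the claim holds.

Any 13 members of an adapted family have affinely independent projections. So the family spans a hyperplane, which is a graph over $u^\perp$ and is determined by any 13 of its members. Replacing the members one at a time, we see that all families adapted to $J$ span the same hyperplane. This hyperplane is locally constant as a function of $J$, hence constant, because $SO(12)$ is connected. By (6), each $u$-regular point belongs to a family adapted to some $J$. This proves existence and uniqueness of $\ell_u$.

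By (6), $\ell_u$ takes values $o(1)$ at the points $y_i$. These are affinely spanning, uniformly over the compact set of configurations allowed in Lemma 2. So the coefficients of $\ell_u$ are $o(1)$.

Finally, let generic vectors $u_k$ converge to a generic $u$. Along a subsequence, $\phi_{u_k}$ converges to some $\phi$, and adapted families for $u_k$ converge to $u$-regular points whose projections affinely span $u^\perp$. The function $\phi$ vanishes at these points and has slope 1 along $u$. Hence every cluster point of $\phi_{u_k}$ equals $\phi_u$. □

Lemma 3 says nothing about the points of the shadow boundary which are not regular, so we cannot invoke Blaschke's theorem. We use a transport argument instead.

**Lemma 4.** *There is $\varepsilon_0>0$ such that every $\varepsilon_0$-round body $X\subset\mathbb R^{13}$ with property (L) is an ellipsoid.*

**Proof.** Fix a unit vector $u_0$ and let $Y=X_{u_0}$. By Proposition 4(ii), it suffices to prove that $Y$ is an ellipsoid. In this proof $\mathbb B$ is the unit ball of $u_0^\perp$.

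*Step 1: transport along loops.* By a *loop* we mean a geodesic polygon $u(t)$ on the unit sphere, parametrized by arc length, which starts and ends at $u_0$, has length at most 40, and is such that $u(t)$ is generic for almost all $t$. Define invertible affine maps $\Phi_t$ of $\mathbb R^{13}$ by

$$\frac d{dt}\Phi_t(v)=\phi_{u(t)}(\Phi_t(v))\,\dot u(t),\qquad\Phi_0(v)=v. \tag{7}$$

By Lemma 3 this is an affine differential equation with bounded measurable coefficients. So $\Phi_t$ and $\Phi_t^{-1}$ are Lipschitz in $t$, with uniform bounds.

Since $\phi_u(v+su)=\phi_u(v)+s$, uniqueness of solutions gives $\Phi_t(v+su_0)=\Phi_t(v)+su(t)$. Hence $P_{u(t)}\Phi_t=h_tP_{u_0}$ for an invertible affine map $h_t:u_0^\perp\to u(t)^\perp$. By (7), $w(t)=h_t(y)$ satisfies

$$\dot w=-\langle\dot u,w\rangle u-\ell_u(w)\dot u.$$

Without the last term, this is the equation of parallel transport on the sphere. By Gronwall's inequality, $h_t$ differs by $o(1)$ from parallel transport, which is a linear isometry. We call the final value $h$ of $h_t$ the *holonomy* of the loop.

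Every rotation $\Theta$ of $u_0^\perp$ is a product of at most six plane rotations, each of angle at most $\pi$. Each of these is the parallel transport around a geodesic triangle of perimeter at most $2\pi$, made of two quarter circles from $u_0$ and an equatorial arc. Subdivide the sides of the resulting polygon into short arcs. By Proposition 4(iv), polar coordinates and Fubini's theorem, almost every small perturbation of the intermediate vertices yields a loop. Thus

$$\text{for every }\Theta\in SO(u_0^\perp)\text{ there is a holonomy }h=\Theta+o(1). \tag{8}$$

*Step 2: the transport preserves inscribed ellipsoids which are nearly round.* For a convex body $M\subset u_0^\perp$ with $0$ in its interior, let

$$r(M)=\max\{s:s\mathbb B\subset M\}=\min_{\|\theta\|=1}\ \max_{y\in M}\langle\theta,y\rangle.$$

We claim that there is a neighborhood $\mathcal U$ of the identity among the affine maps of $u_0^\perp$, depending only on $\delta$, such that for small $\varepsilon$ and every holonomy $h$,

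$$r(\alpha Y)=r(\alpha h^{-1}Y)\qquad\text{for all }\alpha\in\mathcal U. \tag{9}$$

Let $G_t=\alpha P_{u_0}\Phi_t^{-1}=\alpha h_t^{-1}P_{u(t)}$ and $r(t)=r(G_tX)$. The function $r(t)$ is Lipschitz. If $\mathcal U$ and $\varepsilon$ are small, then the ellipsoid $h_t\alpha^{-1}(r(t)\mathbb B)\subset X_{u(t)}$ is so close to the unit ball that each of its boundary points lies in a ball of radius $1-\delta$ contained in it. Therefore every $v\in X$ with $G_tv\in r(t)\mathbb B\cap\partial(G_tX)$ is $u(t)$-regular.

For almost every $t$, the vector $u(t)$ is generic, (7) holds, and $\dot r(t)$ exists. Fix such a $t$. Since $G_t\Phi_t$ is constant, (7) gives

$$\dot G_tv=-\phi_{u(t)}(v)\,G_t^{\rm lin}\dot u(t),$$

where $G_t^{\rm lin}$ is the linear part of $G_t$. By Lemma 3, $\dot G_tv=0$ at all $u(t)$-regular points.

Take $t_k\to t$ with $t_k\ne t$, and unit vectors $\theta_k$ attaining the minimum which defines $r(t_k)$. Choose $v_k\in X$ with $G_tv_k=r(t)\theta_k$. Along a subsequence, $\theta_k\to\theta$ and $v_k\to v$. The vector $\theta$ attains the minimum defining $r(t)$, so $G_tv=r(t)\theta$ lies in $\partial(G_tX)$. Hence $v$ is $u(t)$-regular and $\dot G_tv=0$. It follows that

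$$r(t_k)\ge\langle\theta_k,G_{t_k}v_k\rangle=r(t)+(t_k-t)\sigma_k,\qquad\text{with }\sigma_k\to\langle\theta,\dot G_tv\rangle=0.$$

Taking $t_k$ on either side of $t$, we get $\dot r(t)=0$. So $r(t)$ is constant, and (9) holds.

*Step 3: conclusion.* Both $Y$ and $h^{-1}Y$ are $o(1)$-round. So, for small $\varepsilon$, their John ellipsoids have the form $\alpha^{-1}\mathbb B$ with $\alpha$ in the interior of $\mathcal U$. By (9), each of these two ellipsoids is contained in both bodies. By uniqueness they coincide, say with $\alpha_*^{-1}\mathbb B$, where $\alpha_*=\mathrm{id}+o(1)$ is chosen independently of $h$.

Let $\Gamma$ and $\Gamma'$ be the sets of points of $\partial\mathbb B$ lying in the boundaries of $\alpha_*Y$ and $\alpha_*h^{-1}Y$ respectively. They are nonempty and compact. They are also the sets of minimizers $\theta$ in the formula for $r$. Hence, for every $b\in u_0^\perp$,

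$$\frac d{ds}\Big|_{s=0^+}r(\alpha_*Y+sb)=\min_{\theta\in\Gamma}\langle\theta,b\rangle,$$

and similarly for $\Gamma'$. By (9), $\Gamma$ and $\Gamma'$ have the same convex hull. Being subsets of a sphere, they are equal.

The affine map $\alpha_*h\alpha_*^{-1}$ sends $\alpha_*h^{-1}Y$ onto $\alpha_*Y$. So it preserves their common John ellipsoid $\mathbb B$, which means that it is orthogonal, and it preserves $\Gamma$. By (8), the stabilizer of $\Gamma$ in $SO(u_0^\perp)$ is $o(1)$-dense. By Proposition 5 it is the whole group when $\varepsilon$ is small. Then $\Gamma=\partial\mathbb B$, so that $\alpha_*Y=\mathbb B$. □

**Theorem 1.** *Let $X\subset\mathbb R^d$, $d\ge13$, be a convex body with property (L). Assume that some 13-dimensional projection of $X$ is affinely equivalent to an $\varepsilon_0$-round body, as is always the case if $d\ge d(13,\varepsilon_0)$. Then $X$ is an ellipsoid.*

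**Proof.** Consider the set of 13-dimensional subspaces on which the projection of $X$ is an ellipsoid. Projections depend continuously on the subspace, so this set is closed. Since they inherit (L), Lemma 4 shows that it is open and nonempty. The Grassmannian is connected, and Proposition 4(ii) gives the result. □

## 5. Multipliers for ideal minimizers of matrix-valued objectives

Let $N=\max\{16,\ 1+d(13,\varepsilon_0)\}$.

Given a proper cone $C\subset V$ and $e\in\operatorname{int}(C)$, let $X(C,e)=\{z\in C^*:\langle z,e\rangle=1\}$, where $C^*$ is the dual cone. Then $V$ is order isomorphic to $\mathcal A(X(C,e))$, with $e$ corresponding to the constant 1. The cone $C$ is a Lorentz cone if and only if $X(C,e)$ is an ellipsoid. If $C'$ is a section of $C$ containing $e$, then $X(C',e)$ is affinely equivalent to a projection of $X(C,e)$, by the Krein-Rutman theorem.

**Theorem 2.** *Let $K_1,\dots,K_p$ be proper cones, $C=K_1\times\dots\times K_p$ and $n\ge6$. Assume that either*

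*a) $\dim C\ge N$, or*

*b) $\dim C\ge16$ and $\partial C$ is a $C^2$ hypersurface near some of its points.*

*Then the following statements are equivalent.*

*i) $K_1,\dots,K_p$ have the multiplier property for $S^n_+$.*

*ii) They have this property for the problems with linear data and $\dim U\le13$.*

*iii) They have the multiplier property for every proper cone $K_0$.*

*iv) $p=1$ and $K_1$ is a Lorentz cone.*

**Proof.** By Propositions 1(i) and 2(i), (iv) implies (iii). Clearly (iii) implies (i), and (i) implies (ii).

Assume (ii). By Propositions 1(ii) and 2(ii), all positive maps into $S^6$ on admissible subspaces of dimension at most 13 extend. Hence $X(C,e)$ has (L) for every $e\in\operatorname{int}(C)$, and all 5-dimensional sections of $C$ have $(E_3)$. It suffices to prove that $C$ is a Lorentz cone, because a Lorentz cone of dimension at least 3 is not a nontrivial product. In case (a), this follows from Theorem 1.

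In case (b), a compact base of $C$ has dimension $d\ge15$, and part of its boundary is the graph of a convex $C^2$ function $F$ of $d-1$ variables. Restricting the domain, we may assume that the Hessian of $F$ has constant rank $k$.

Suppose that $k\le11$. By the constant rank theorem, the level sets of $\nabla F$ are manifolds of dimension $d-1-k\ge3$. By convexity, the graph over such a level set lies in one supporting hyperplane. So $C$ has a face, different from $C$, of dimension at least 4, contradicting Proposition 3.

Hence $k\ge12$, and we can restrict $F$ to a 12-dimensional affine subspace along which its Hessian is positive definite at some point. This gives a 14-dimensional section $C'$ of $C$, with coordinates $(s,w,y)\in\mathbb R\times\mathbb R^{12}\times\mathbb R$, whose base $\{s=1\}$ is given near $(w,y)=0$ by

$$y\ge\|w\|^2+o(\|w\|^2).$$

We now rescale, as in Benzécri [1]. As $\lambda\to\infty$, the images of $C'$ under $(s,w,y)\mapsto(s/\lambda,w,\lambda y)$ converge to the Lorentz cone $\{\|w\|^2\le sy,\ s\ge0,\ y\ge0\}$, and their duals converge to its dual. For large $\lambda$ the point $e=(\lambda,0,1/\lambda)$ is therefore interior to $C'$, hence to $C$, and $X(C',e)$ is affinely equivalent to an $\varepsilon_0$-round body. Theorem 1 applies to $X(C,e)$. □

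The boundary of a semialgebraic proper cone is smooth near most of its points. So (b) covers all semialgebraic cones of dimension at least 16.

In case (a) we used only subspaces through one fixed point $e$. This gives a result on extension from unital subspaces, which in infinite dimension involves no unspecified constant.

**Theorem 3.** *Let $V$ be a real Archimedean order unit space with cone $C$ and unit $e$, whose dimension is infinite or at least $N$, and let $n\ge6$. The following statements are equivalent.*

*i) Every positive linear map from a subspace containing $e$ to $S^n$ has a positive linear extension to $V$.*

*ii) $V=\mathbb Re\oplus H$, where $H$ is an inner product space, and $C=\{se+w: w\in H,\ \|w\|\le s\}$.*

*The same holds with complex Hermitian matrices instead of $S^n$.*

**Proof.** Assume (ii). A subspace containing $e$ has the form $\mathbb Re\oplus H'$, and a positive map on it is bounded. Extend it by continuity to the closure of $H'$ in the completion of $H$, and compose with the orthogonal projection onto this closure. The resulting map is positive.

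Assume (i). Its Hermitian version implies the real one, by taking real parts of the entries. Let $V'$ be a finite dimensional subspace containing $e$, with $\dim V'\ge N$. Then $C\cap V'$ is a proper cone with $e$ in its interior, and it is a Lorentz cone by Theorem 1. By homogeneity of Lorentz cones, $V'$ has the form described in (ii), with some Euclidean space $H'$.

Let $\lambda(v)=\inf\{s:se-v\in C\}$ and $H=\{w\in V:\lambda(w)=\lambda(-w)\}$. For $w\in H'$ we have $\lambda(se+w)=s+\|w\|$. So $H'=H\cap V'$, and the norm of $H'$ is $\lambda$. Any two vectors of $V$ lie in some such $V'$. Hence $H$ is a subspace, $\lambda$ is a norm on $H$ satisfying the parallelogram law, and (ii) holds. □

## 6. Examples

Our first example shows that some restrictions on $n$ and on $\dim C$ are needed. Let $m\ge4$, let $\phi$ be the last coordinate in $\mathbb R^m$, and consider the cone over a half-ball,

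$$C=\{v\in\mathcal L^m:\phi(v)\ge0\}.$$

It is semialgebraic and it is not a Lorentz cone. Nevertheless, *$C$ has $(E_n)$, and hence the multiplier property for $S^n_+$, if $m=4$ or $n=2$.* The underlying facts are closely related to known descriptions of matrix polynomials which are nonnegative on a halfline [3] and of quadratic functions which are nonnegative on a truncated ball [16]. We give a direct proof.

Let $E\ne\mathbb R^m$ be admissible, let $B=\mathcal L^m\cap E$, and let $T:E\to S^n$ be strictly positive for $C$. By Proposition 2(i), we may assume that $\dim E\ge3$ and that $\phi$ changes sign on $B$. It suffices to find $Z\succeq0$ such that $P=T-\phi(\cdot)Z$ is positive on $B$. Indeed, $P$ then has an extension which is positive on $\mathcal L^m$, and adding $\phi(\cdot)Z$ we get an extension of $T$.

Among the matrices $Z\succeq0$ for which $P$ is positive on $C\cap E$, take one of largest trace. We claim that the kernels of the matrices $P(v)$, with $0\ne v\in C\cap E$, span $\mathbb R^n$. Otherwise take a unit vector $\eta$ orthogonal to all of them, and $\sigma>0$ with $\sigma\operatorname{tr}Z<1$. Replace $Z$ by $Z+s(\eta\eta^t-\sigma Z)$. At each pair of unit vectors $v\in C\cap E$, $\xi\in\mathbb R^n$ with $\xi^tP(v)\xi=0$, the derivative of this expression with respect to $s$ is $\sigma\,\xi^tT(v)\xi>0$. By compactness, $P$ remains positive for small $s>0$, while the trace increases. The claim follows.

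So there is a basis $\xi_1,\dots,\xi_n$ of $\mathbb R^n$ with $P(v_j)\xi_j=0$ for some nonnull $v_j\in C\cap E$. Since $P=T$ where $\phi=0$, we have $\phi(v_j)>0$ and $v_j\in\partial B$.

Take $v$ in the relative interior of $B$ with $\phi(v)<0$. If $m=4$ or $n=2$, some 3-dimensional subspace of $E$ contains $v$ and all the $v_j$. Parametrize the boundary rays of the corresponding section of $B$, except one, by a quadratic curve $v(t)$ with $\phi(v(t))=t$. Then $\xi_j^tP(v(t))\xi_j$ is a multiple of $(t-t_j)^2$ for some $t_j>0$. By Hadamard's inequality, there is a constant $\kappa$ such that

$$0\le\det P(v(t))\le\kappa\prod_{j=1}^n(t-t_j)^2\qquad(t\ge0).$$

The determinant has degree at most $2n$, so it is a constant multiple of this product. Since $P(v(0))$ is positive definite, so is $P(v(t))$ for all $t\le0$. Hence $P(v)\succeq0$, as required.

The second example shows that the existence of multipliers depends on the cone used to describe the feasible set. Let $U=\mathbb R^3$ and

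$$f(x)=\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix},\qquad M(x)=\begin{pmatrix}x_1&x_2&x_3\\x_2&x_1&0\\x_3&0&x_1\end{pmatrix}.$$

The constraints $x\in\mathcal L^3$ and $M(x)\succeq0$ are equivalent, both satisfy Slater's condition, and $0$ is an ideal minimizer. With the first one, $f$ itself is a multiplier.

With the second one, a multiplier would be a positive map $Z:S^3\to S^2$ with $Z(M(x))=f(x)$. Let $Q_\theta\in S^2_+$ be defined by $\operatorname{tr}[Q_\theta f(x)]=x_1-x_2\cos\theta-x_3\sin\theta$. Then $Z^*(Q_\theta)$ is positive semidefinite, has trace 1, and is orthogonal to $M(1,\cos\theta,\sin\theta)$. So it equals $\frac12\zeta\zeta^t$, with $\zeta=(1,-\cos\theta,-\sin\theta)^t$. This is impossible, because $Q_\theta$ is an affine function of $(\cos\theta,\sin\theta)$ and $\zeta\zeta^t$ is not.

## 7. Final Remarks

Under the hypotheses of Theorem 2, a constraint qualification beyond Slater's, such as the one in [8], is unavoidable for (1) unless the constraints consist of a single second order cone. Approximate multipliers do not help either. By the bound in the proof of Proposition 2(iii), the extendible maps form a closed set. So, in the linear problems given by Theorem 2, the residual of the first equation in (1) is bounded away from zero over all positive $Z^i$. No primal-dual method with positive linear multipliers can drive this residual to zero on such problems.

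Several questions remain open. The constant $N$ comes from Dvoretzky's theorem and compactness arguments, and is presumably far from optimal. The first example of section 6 excludes only $\dim C=4$ and $n=2$, and we do not know whether Theorem 2 holds for all proper cones with $\dim C\ge5$ and all $n\ge3$. The numbers 6 and 14 enter through Lemma 1, so a smaller configuration with the same four properties would improve our bounds. It would also be of interest to describe all 4-dimensional cones which have $(E_n)$ for every $n$.

## References

[1] Benzécri, J.-P. Sur les variétés localement affines et localement projectives. *Bulletin de la Société Mathématique de France* **88** (1960) 229–332.

[2] Chiribella, G., Davidson, K.R., Paulsen, V.I., Rahaman, M. Counterexamples to the extendibility of positive unital norm-one maps. arXiv:2204.08819 (2022).

[3] Dette, H., Studden, W.J. Matrix measures, moment spaces and Favard's theorem for the interval [0,1] and [0,∞). *Linear Algebra and its Applications* **345** (2002) 169–193.

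[4] van Dobben de Bruyn, J. Almost all positive continuous linear functionals can be extended. arXiv:2009.11844 (2020).

[5] Dosi, A., Jia, Y. Positive matrix map extension, the weak quantum order and its operator representation. arXiv:2612.40104.

[6] Ewald, G., Larman, D.G., Rogers, C.A. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** (1970) 1–20.

[7] Gardner, R.J. *Geometric Tomography*, second edition. Cambridge University Press, New York (2006).

[8] Graña Drummond, L.M., Iusem, A.N. First order conditions for ideal minimization of matrix-valued problems. *Journal of Convex Analysis* **10** (2003) 129–147.

[9] Graña Drummond, L.M., Iusem, A.N., Svaiter, B.F. On first order optimality conditions for vector optimization. Preprint (May 2001).

[10] Gromov, M. On a geometric hypothesis of Banach. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **31** (1967) 1105–1114.

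[11] Gruber, P.M. *Convex and Discrete Geometry*. Springer, Berlin (2007).

[12] Ivanov, S., Mamaev, D., Nordskova, A. Banach's isometric subspace problem in dimension four. *Inventiones Mathematicae* **233** (2023) 1393–1425.

[13] Kakutani, S. Some characterizations of Euclidean space. *Japanese Journal of Mathematics* **16** (1939) 93–97.

[14] Larman, D.G., Mani, P. Almost ellipsoidal sections and projections of convex bodies. *Mathematical Proceedings of the Cambridge Philosophical Society* **77** (1975) 529–546.

[15] Størmer, E. Extension of positive maps. *Mathematica Scandinavica* **126** (2020) 256–258.

[16] Sturm, J.F., Zhang, S. On cones of nonnegative quadratic functions. *Mathematics of Operations Research* **28** (2003) 246–267.

[17] Turing, A.M. Finite approximations to Lie groups. *Annals of Mathematics* **39** (1938) 105–111.

[18] Zowe, J. The saddle point theorem of Kuhn and Tucker in ordered vector spaces. *Journal of Mathematical Analysis and Applications* **57** (1977) 41–55.
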